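\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{result}{Result}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\density}{\mathscr D}
\newcommand{\Sec}{\mathsf{Stein}^{\mathrm{sec}}}
\newcommand{\PA}{\mathsf{Stein}^{\mathrm{pa}}}
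\newcommand{\PU}{\mathsf{Stein}^{\mathrm{pu}}}
\newcommand{\hD}[1]{D_{\mathrm H,#1}}
\newcommand{\prooftag}[1]{\par\medskip\noindent\textbf{\emph{#1}}}

\title{\textbf{A short proof of the Stein lemmas for\\ minimax channel discrimination games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang, Cao, Cheng, Gao and Hayashi [arXiv:2609.09839] determined the Stein exponents of twelve games in which a tester tries to identify a finite-dimensional quantum channel, used in parallel, while a jammer feeds a second input. Their main result is that, at vanishing type-I error, an entangled jammer gains nothing from hiding its strategy or from knowing the true hypothesis, whereas an IID jammer can gain from both. We give a short proof of the whole classification. One operator witness, obtained by pinching, settles all the secret games. The public games with an entangled jammer are then reduced to the secret ones by an argument about error probabilities alone. The proof uses no R\'enyi divergences, chain rules or permutation symmetry, and it does not need the original assumption of finite max-relative entropy. We also derive the achievability-to-strong-converse upgrade of the same paper from a one-shot inequality, and extend the strong converse against a secret IID jammer from trivial testers to all IID testers.
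\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

The quantum Stein lemma identifies the relative entropy as the best exponent for distinguishing two states~\cite{HP91,ON00}. For channels, the answer depends on who supplies the input. It may be the tester, in which case a strong converse was recently proved~\cite{GJL26a,WY26,SS26}, or it may be an adversary~\cite{FFF25}. Fang and Cao~\cite{FC25} gave each of these players an input of its own. Fang, Cao, Cheng, Gao and Hayashi~\cite{FCCGH26} developed this model into twelve games and found the exponent of each.

To our knowledge, theirs is the only proof of this classification. It treats the three input structures separately and works through channel versions of the measured and sandwiched R\'enyi divergences. This requires their continuity at order one, superadditivity results from~\cite{FFF25,FFF26}, a reduction to permutation-invariant inputs, and a count of the eigenvalues of permutation-invariant operators. The converse for an IID tester also needs a continuity theorem for the relative entropy. We show that all of these ingredients can be dropped.

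\subsection{Game models}

We recall the games of~\cite{FCCGH26}. The null hypothesis is a channel $\cN$ from $AE$ to $B$, and the alternative is a completely positive map $\cM$ between the same systems. Write $\density(A)$ for the states on $A$. In $n$ parallel uses, the tester chooses $\rho\in\density((AR)^n)$, where the reference $R$ has any finite dimension, and a test $0\le T\le I$ on $(BR)^n$. The jammer inserts $\sigma\in\density(E^n)$ under the null hypothesis and $\omega\in\density(E^n)$ under the alternative. Put $\cN_\rho(\sigma):=\cN^{\ox n}(\rho\ox\sigma)$ and $\cM_\rho(\omega):=\cM^{\ox n}(\rho\ox\omega)$. The two errors are
\begin{align}
\alpha_T(\rho,\sigma):=\tr[\cN_\rho(\sigma)(I-T)],\qquad
\beta_T(\rho,\omega):=\tr[\cM_\rho(\omega)T].
\end{align}

\paragraph{Three input structures.}
Let $\cT_n$ and $\cJ_n$ be the sets of inputs allowed to the tester and the jammer. An \emph{entangled} player may use every state, and an \emph{IID} player only $n$-th tensor powers. The structures considered are entangled against entangled, IID tester against entangled jammer, and IID against IID.

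\paragraph{Four information patterns.}
A \emph{public} jammer announces $(\sigma,\omega)$ before the tester moves, and a \emph{secret} jammer does not. The public hypothesis-aware value and the secret value are
\begin{align}
\PA_{\ve,n}&:=\inf_{\sigma,\omega\in\cJ_n}\ \sup_{\substack{\rho\in\cT_n,\ T\\ \alpha_T(\rho,\sigma)\le\ve}}-\log\beta_T(\rho,\omega),\\
\Sec_{\ve,n}&:=\sup_{\substack{\rho\in\cT_n,\ T\\ \alpha_T(\rho,\sigma)\le\ve\ \forall\sigma\in\cJ_n}}\ \inf_{\omega\in\cJ_n}-\log\beta_T(\rho,\omega).
\end{align}
The public hypothesis-unaware value $\PU_{\ve,n}$ is defined like $\PA_{\ve,n}$, with the restriction $\sigma=\omega$. The aware and unaware secret games in~\cite[Table~1]{FCCGH26} differ only in the name of a bound variable, so both have the value $\Sec_{\ve,n}$. The definitions give
\begin{align}\label{eq:order}
\Sec_{\ve,n}\le\PA_{\ve,n}\le\PU_{\ve,n}.
\end{align}

\subsection{Main results}

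We say that a game with values $V_{\ve,n}$ has \emph{Stein exponent} $x\in(-\infty,+\infty]$ if
\begin{align}
\lim_{\ve\to0^+}\liminf_{n\to\infty}\frac{V_{\ve,n}}n=\lim_{\ve\to0^+}\limsup_{n\to\infty}\frac{V_{\ve,n}}n=x.
\end{align}
Let $D(\rho;\sigma,\omega):=D(\cN_\rho(\sigma)\|\cM_\rho(\omega))$ be the Umegaki relative entropy of the outputs. For each input structure, define
\begin{align}\label{eq:an}
a_n:=\sup_{\rho\in\cT_n}\ \inf_{\sigma,\omega\in\conv\cJ_n}D(\rho;\sigma,\omega),\qquad a:=\lim_{n\to\infty}\frac{a_n}n.
\end{align}
The three resulting rates $a$ are the regularized divergences in Theorems~18, 29 and~33 of~\cite{FCCGH26}.

\begin{result}[Stein exponents and operational collapse]\label{res:main}
Let $\cN$ be a channel and $\cM$ a completely positive map on finite-dimensional systems. In each input structure the limit $a$ exists in $(-\infty,+\infty]$, and the Stein exponents are as follows.
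\begin{center}\normalfont\small
\begin{tabular}{llllll}
\toprule
Tester & Jammer & Pattern & Exponent & Theorem here & In~\cite{FCCGH26}\\
\midrule
entangled & entangled & all four & $a$ & \ref{thm:secret}, \ref{thm:public} & 18\\
IID & entangled & all four & $a$ & \ref{thm:secret}, \ref{thm:public} & 29\\
IID & IID & both secret & $a$ & \ref{thm:secret} & 33\\
IID & IID & public aware & $\sup_\rho\inf_{\sigma,\omega}D(\rho;\sigma,\omega)$ & \ref{thm:iid} & 32\\
IID & IID & public unaware & $\sup_\rho\inf_{\tau}D(\rho;\tau,\tau)$ & \ref{thm:iid} & 32\\
\bottomrule
\end{tabular}
\end{center}
The last two formulas involve a single channel use and hold at every fixed $\ve\in(0,1)$. No two of the last three exponents agree for all channel pairs (Appendix~\ref{app:gap}).
\end{result}

This is the main result of~\cite{FCCGH26}. There it is proved under the extra assumption of finite max-relative entropy, meaning that $\kappa\cM-\cN$ is completely positive for some $\kappa>0$.

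Our proof rests on three lemmas. Lemma~\ref{lem:witness} turns a lower bound on the relative entropy into one operator $W$ that works against all jammer inputs. Thresholding $W^{\ox k}$ then gives achievability in every game. Lemma~\ref{lem:coin} shows that, against an entangled jammer, a private coin serves the tester as well as the jammer's announcement, up to constant factors in the errors. An entangled tester can keep the coin in its reference. Lemma~\ref{lem:simulation} removes the coin for an IID tester, who sends a fixed input and makes the random choice afterwards by measuring the references.

\begin{result}[Strong converses]
For sequences of finite-dimensional hypotheses whose alternatives have at most exponential trace, achievability of the upper relative entropy rate implies the strong converse (Theorem~\ref{thm:upgrade}). An IID tester facing a secret jammer, entangled or IID, has exponent $a$ at every fixed $\ve\in(0,1)$ (Theorem~\ref{thm:strong}).
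\end{result}

The first statement is~\cite[Theorems~39 and~40]{FCCGH26}. The second is proved there for an entangled jammer, and for an IID jammer when $A$ is trivial~\cite[Theorem~41 and Corollary~44]{FCCGH26}.

\paragraph{Relation to earlier work.}
Choosing a measurement on one block by minimax and then repeating it is an established method~\cite{BHLP20,BBH21,BDS23}. The functional in the proof of Lemma~\ref{lem:witness} is the variational expression for the measured relative entropy~\cite{BFT17}. The tensorization of its constraints is the mechanism behind the polar-set condition of~\cite{FFF26}. Pinching goes back to~\cite{HP91,Hay02}, and rounding the spectrum before pinching is used in~\cite{TH13,HY25}. Minimax over testers appears, for example, in~\cite[Lemma~5]{GJL26b}. From~\cite{FCCGH26} we take two ideas: averaging the two jammer inputs, and paying a constant factor in the type-I error for a finite cover of the tester's inputs. There the cover is built from continuity of the relative entropy and yields a jammer strategy. Ours depends only on $\dim A$ and a slack parameter, and yields a tester strategy. The contribution of this paper is that operational reduction, together with a witness lemma that needs no symmetry or support assumption.

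\subsection{Organization of the paper}

Section~\ref{sec:prelim} lists the standard facts that we use. Sections~\ref{sec:secret}--\ref{sec:iid} compute the exponents in Result~\ref{res:main}. Section~\ref{sec:strong} treats strong converses and is not needed for Result~\ref{res:main}. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:gap} gives the separations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

All systems are finite dimensional, and $-\log0=+\infty$. Logarithms are natural; the base two of~\cite{FCCGH26} rescales all rates by the same factor.

\paragraph{Normalization.}
Replacing $\cM$ by $t\cM$ with $t>0$ shifts every game value and every divergence at blocklength $n$ by $-n\log t$. In all proofs we therefore assume $\cM^\dagger(I)\le I$. These quantities are then nonnegative. Moreover, the tester may add or ignore channel uses: if $T$ acts only on a set $\Gamma$ of uses, and the tester's input is $\rho$ on $\Gamma$ and $\rho'$ elsewhere, then
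\begin{align}\label{eq:pad}
\alpha_{T\ox I}(\rho\ox\rho',\sigma)=\alpha_T(\rho,\sigma_\Gamma),\qquad
\beta_{T\ox I}(\rho\ox\rho',\omega)\le\beta_T(\rho,\omega_\Gamma),
\end{align}
where $\sigma_\Gamma$ and $\omega_\Gamma$ are marginals. In particular, $\Sec_{\ve,n}$ is nondecreasing in $n$.

\paragraph{Reference systems.}
If $\psi_{AR}$ is pure, every state $\rho_{AR'}$ with $\rho_A=\psi_A$ is obtained from $\psi$ by a channel from $R$ to $R'$~\cite[Chapter~2]{Wat18}. This channel commutes with $\cN$ and $\cM$, so it can be made part of the final test. Together with data processing, this shows that $R\simeq A$ suffices in every supremum over tester inputs.

\subsection{State divergences and the minimax theorem}

For a state $X$ and an operator $Y\ge0$, the relative entropy is $D(X\|Y)=\tr X(\log X-\log Y)$ if $\supp X\subseteq\supp Y$, and $+\infty$ otherwise. We use its additivity, joint convexity, lower semicontinuity and data processing. We also use the concavity of $S(X)=-\tr X\log X$, and the operator monotonicity and operator concavity of the logarithm.

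Let $\hD\ve(X\|Y):=-\log\min\{\tr YT:0\le T\le I,\ \tr XT\ge1-\ve\}$. If $\tr Y\le1$, data processing under the measurement $\{T,I-T\}$ gives the usual weak converse
\begin{align}\label{eq:weak}
(1-\ve)\hD\ve(X\|Y)\le D(X\|Y)+\log2.
\end{align}
In Section~\ref{sec:iid} only, we use the strong converse for a single pair~\cite{ON00}: for every $\ve\in(0,1)$,
\begin{align}\label{eq:ON}
\limsup_{n\to\infty}\frac1n\hD\ve(X^{\ox n}\|Y^{\ox n})\le D(X\|Y).
\end{align}

We use the minimax theorem in the following form~\cite[Theorem~5.2]{FR06}. Let $K$ be a nonempty compact convex subset of a finite-dimensional space, and $C$ a nonempty convex subset of a real vector space. If $f:K\times C\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous in its first argument and concave in its second, then $\inf_K\sup_Cf=\sup_C\inf_Kf$.

\section{Testers against a secret jammer}\label{sec:secret}

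This section treats all six secret games at once.

\begin{theorem}[Secret jammer]\label{thm:secret}
In each of the three input structures, the limit $a$ in Eq.~\eqref{eq:an} exists and is the Stein exponent of the secret game. The same holds, for either kind of jammer, when $\cT_n=\{\psi^{\ox n}\}$ for a fixed $\psi\in\density(AR)$.
\end{theorem}

The only preparation is a one-shot lemma.

\begin{lemma}[Common witness]\label{lem:witness}
On a space of dimension $d$, let $\cP$ be a set of states and $\cQ$ a set of positive semidefinite operators of trace at most one, both nonempty, compact and convex. Suppose that $D(X\|Y)\ge u\ge0$ on $\cP\times\cQ$, and put $v:=u-\log(1+u+\log d)-3$. Then there are $W>0$, $s>0$ and $\theta<1$ such that
\begin{align}\label{eq:witness}
\tr XW^{-s}<\theta\quad\text{and}\quad\tr YW<e^{-v}\qquad\text{for all }X\in\cP,\ Y\in\cQ.
\end{align}
\end{lemma}

\begin{proof}
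Let $f(X,Y;W):=\tr X\log W+1-\tr YW$.

\prooftag{One pair.}
We claim that $\sup_{W>0}f(X,Y;W)\ge v+1$ for each pair. If $\supp X\not\subseteq\supp Y$, take $W=I+t\Pi$, where $\Pi$ projects onto $\ker Y$, and let $t\to\infty$. Otherwise work on $\supp Y$ and set
\begin{align}
J:=\lfloor-\log Y\rfloor=\sum_{j\ge0}j\,\Pi_j,\qquad
\widehat X:=\sum_j\Pi_jX\Pi_j,\qquad
W_0:=\widehat Xe^J,
\end{align}
where the $\Pi_j$ are the spectral projections of $J$. The operator $J$ commutes with $\widehat X$ and with $Y$, and $\supp X\subseteq\supp\widehat X=\supp W_0$. From $e^JY\le I$ we get $\tr YW_0\le1$. From $J\ge-\log Y-I$ we get
\begin{align}\label{eq:pinchloss}
\tr X\log W_0=-S(\widehat X)+\tr XJ\ge D(X\|Y)-1-\bigl(S(\widehat X)-S(X)\bigr).
\end{align}
To bound the last term, let $p_j:=\tr X\Pi_j$ and omit the indices with $p_j=0$. The state $\Pi_jX\Pi_j/p_j$ has the same nonzero spectrum as $X_j:=X^{1/2}\Pi_jX^{1/2}/p_j$, and $\sum_jp_jX_j=X$. With $H$ the Shannon entropy, concavity gives
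\begin{align}
S(\widehat X)=H(p)+\sum_jp_jS(X_j)\le H(p)+S(X).
\end{align}
Among distributions on $\{0,1,\dots\}$ with mean $\mu$, the geometric one has the largest entropy, and this is at most $1+\log(1+\mu)$. Here $\mu=\tr XJ\le-\tr X\log Y\le D(X\|Y)+\log d$. Hence
\begin{align}
\lim_{t\to0^+}f(X,Y;W_0+tI)\ge D(X\|Y)-\log\bigl(1+D(X\|Y)+\log d\bigr)-2.
\end{align}
The right-hand side is nondecreasing in $D(X\|Y)$, so it is at least $v+1$.

\prooftag{All pairs.}
The function $f$ is affine in $(X,Y)$ and concave in $W$. By the minimax theorem, some $W>0$ satisfies $h+1-b>v$, where $h:=\min_{\cP}\tr X\log W$ and $b:=\max_{\cQ}\tr YW$. Choose $c$ with $v+b-1<c<h$ and replace $W$ by $e^{-c}W$. Then
\begin{align}
\tr YW\le be^{-c}\le e^{b-1-c}<e^{-v},\qquad \tr X\log W\ge h-c>0.
\end{align}
Since $W^{-s}=I-s\log W+O(s^2)$ in norm, we have $\max_{\cP}\tr XW^{-s}<1$ for small $s>0$.
\end{proof}

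\begin{proof}[Proof of Theorem~\ref{thm:secret}]
Fix $\ve\in(0,1)$.

\prooftag{Achievability bound.}
Let $0<r<r'<\limsup_na_n/n$. For arbitrarily large $m$, some $\rho\in\cT_m$ has $D(\rho;\sigma,\omega)\ge mr'$ for all $\sigma,\omega\in\conv\cJ_m$. We may take $R$ independent of $m$, so the output dimension satisfies $\log d=O(m)$. Apply Lemma~\ref{lem:witness} with $u=mr'$ to the sets $\cN_\rho(\conv\cJ_m)$ and $\cM_\rho(\conv\cJ_m)$, choosing $m$ so large that $v\ge mr$.

On $km$ uses, the tester sends $\rho^{\ox k}\in\cT_{km}$ and applies the spectral projection $T_k$ of $W^{\ox k}$ for the interval $[1,\infty)$. Since $I-T_k\le(W^{-s})^{\ox k}$ and $T_k\le W^{\ox k}$, all $\sigma,\omega\in\cJ_{km}$ satisfy
\begin{align}\label{eq:blocktest}
\begin{aligned}
\alpha_{T_k}(\rho^{\ox k},\sigma)&\le\tr\bigl[\sigma\,\cN_\rho^\dagger(W^{-s})^{\ox k}\bigr]\le\theta^k,\\
\beta_{T_k}(\rho^{\ox k},\omega)&\le\tr\bigl[\omega\,\cM_\rho^\dagger(W)^{\ox k}\bigr]\le e^{-kmr}.
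\end{aligned}
\end{align}
For an IID jammer, the right-hand inequalities hold because the traces factorize. For an entangled jammer, Eq.~\eqref{eq:witness} gives $0\le\cN_\rho^\dagger(W^{-s})\le\theta I$ and $0\le\cM_\rho^\dagger(W)\le e^{-mr}I$, and these bounds tensorize. Thus $\Sec_{\ve,km}\ge kmr$ for large $k$. Monotonicity in $n$ now gives
\begin{align}\label{eq:ach}
\liminf_{n\to\infty}\frac1n\Sec_{\ve,n}\ge\limsup_{n\to\infty}\frac{a_n}n,
\end{align}
which is trivial when the right-hand side is zero.

\prooftag{Converse bound.}
The errors are affine in the jammer's input, so bounds that hold on $\cJ_n$ also hold on $\conv\cJ_n$. A feasible secret strategy with input $\rho$ therefore has payoff at most $\hD\ve(\cN_\rho(\sigma)\|\cM_\rho(\omega))$ for all $\sigma,\omega\in\conv\cJ_n$. By Eq.~\eqref{eq:weak},
\begin{align}\label{eq:conv}
(1-\ve)\Sec_{\ve,n}\le a_n+\log2.
\end{align}

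\prooftag{Limit existence.}
Eqs.~\eqref{eq:ach} and~\eqref{eq:conv} give $(1-\ve)\limsup_na_n/n\le\liminf_na_n/n$ for every $\ve$, so $a$ exists. They also place the lower and upper limits of $\Sec_{\ve,n}/n$ between $a$ and $a/(1-\ve)$. Let $\ve\to0^+$.
\end{proof}

\section{Testers against a public entangled jammer}\label{sec:public}

We now show that an entangled jammer loses nothing asymptotically by announcing one input and using it under both hypotheses.

\begin{theorem}[Public entangled jammer]\label{thm:public}
Let the jammer be entangled and the tester be entangled or IID. Then both public games have the Stein exponent $a$ of the corresponding secret game.
\end{theorem}

\subsection{Randomization and simulation}

A \emph{mixed strategy} $p$ is a finitely supported probability distribution on pairs $(\rho,T)$ with $\rho\in\cT_n$. Its errors $\alpha(p,\sigma)$ and $\beta(p,\omega)$ are the averages of $\alpha_T(\rho,\sigma)$ and $\beta_T(\rho,\omega)$.

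\begin{lemma}[A coin replaces the announcement]\label{lem:coin}
Let the jammer be entangled, and suppose that $\PU_{\ve,n}>-\log b$ with $b>0$. Then some mixed strategy $p$ has $\alpha(p,\sigma)\le5\ve$ and $\beta(p,\omega)\le5b$ for all $\sigma,\omega\in\density(E^n)$.
\end{lemma}

\begin{proof}
Given $\sigma$ and $\omega$, the tester has a reply $(\rho,T)$ to $\tau=(\sigma+\omega)/2$ with errors at most $\ve$ and $b$. Since $\sigma,\omega\le2\tau$, this reply satisfies $\alpha_T(\rho,\sigma)/\ve+\beta_T(\rho,\omega)/b\le4$. The function $\alpha(p,\sigma)/\ve+\beta(p,\omega)/b$ is affine in $p$ and in $(\sigma,\omega)$. By the minimax theorem applied to its negative, one $p$ makes it at most $5$ for all $(\sigma,\omega)$. Both summands are nonnegative.
\end{proof}

A mixture of IID inputs is usually not IID. However, all nearby IID inputs can be extracted from copies of one fixed state, at the price of a few more channel uses.

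\begin{lemma}[Simulation of IID inputs]\label{lem:simulation}
Fix $\lambda>1$ and write $n':=\lceil\lambda^2n\rceil$. There are pure states $\psi_1,\dots,\psi_L$ on $AR$, a partition of the one-use tester inputs into classes $\cC_1,\dots,\cC_L$, and numbers $\delta_n\to0$, all depending only on $\lambda$ and $A$, with the following property. If all inputs of a mixed strategy $p$ have the form $\rho^{\ox n}$ with $\rho\in\cC_i$, then there is a test $T'$ such that, for all $\sigma,\omega\in\density(E^{n'})$,
\begin{align}
\alpha_{T'}(\psi_i^{\ox n'},\sigma)\le\delta_n+\max_\Gamma\alpha(p,\sigma_\Gamma),\qquad
\beta_{T'}(\psi_i^{\ox n'},\omega)\le\max_\Gamma\beta(p,\omega_\Gamma).
\end{align}
Here $\Gamma$ ranges over the $n$-element subsets of $\{1,\dots,n'\}$.
\end{lemma}

\begin{proof}
The open sets $\{\xi\in\density(A):\lambda\nu-\xi>0\}$, indexed by $\nu\in\density(A)$, cover $\density(A)$: for a given $\xi$, take $\lambda\nu=\xi+(\lambda-1)I/\dim A$. Choose a finite subcover, indexed by $\nu_1,\dots,\nu_L$, and let $\psi_i$ purify $\nu_i$. Put $\rho$ in the class $\cC_i$ of the first index with $\rho_A\le\lambda\nu_i$.

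For $\rho\in\cC_i$, the flagged state
\begin{align}
\widetilde\rho:=\lambda^{-1}\rho\ox\proj1+(\nu_i-\lambda^{-1}\rho_A)\ox\rho_R\ox\proj0
\end{align}
has marginal $\nu_i$ on $A$. It is therefore obtained from $\psi_i$ by a channel on the reference. The test $T'$ draws $(\rho^{\ox n},T)$ from $p$, applies this channel to each of the $n'$ references, and reads the flags. If fewer than $n$ flags equal $1$, it rejects the null hypothesis. Otherwise it applies $T$ on the set $\Gamma$ of the first $n$ positions with flag $1$.

To compute the errors, we may regard the input as $\widetilde\rho^{\ox n'}$ and expand it over flag strings. The weights are those of independent bits with mean $1/\lambda$, whichever $\rho$ was drawn. So for each fixed string the draw still has distribution $p$. For a string with at least $n$ ones, the input is $\rho^{\ox n}$ on $\Gamma$, in product with the other positions. By Eq.~\eqref{eq:pad}, its errors are at most $\alpha(p,\sigma_\Gamma)$ and $\beta(p,\omega_\Gamma)$. The remaining strings add nothing to the type-II error. Their total weight $\delta_n$ tends to zero by the law of large numbers, because $n'/\lambda\ge\lambda n$.
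\end{proof}

\subsection{Proof of Theorem~\ref{thm:public}}

\begin{proof}
By Eq.~\eqref{eq:order} and Theorem~\ref{thm:secret}, it suffices to show that $\lim_{\ve\to0^+}\limsup_n\PU_{\ve,n}/n\le a$. Take any $b>0$ with $-\log b<\PU_{\ve,n}$, and let $p$ be given by Lemma~\ref{lem:coin}.

\prooftag{Entangled tester.}
If $p$ selects $(\rho_x,T_x)$ with probability $p_x$, then the input $\sum_xp_x\rho_x\ox\proj x$ and the test $\sum_xT_x\ox\proj x$ have the same errors as $p$. The register $x$ is part of the reference. Hence, for $\ve<1/5$,
\begin{align}\label{eq:collapse1}
\PU_{\ve,n}\le\Sec_{5\ve,n}+\log5,
\end{align}
and Theorem~\ref{thm:secret} gives the claim.

\prooftag{IID tester.}
Fix $\lambda>1$. One of the $L$ classes of Lemma~\ref{lem:simulation} has probability at least $1/L$ under $p$. Conditioned on this class, $p$ has errors at most $5L\ve$ and $5Lb$ against all jammer inputs. Lemma~\ref{lem:simulation} turns the conditioned strategy into an IID strategy on $n'$ uses with errors at most $5L\ve+\delta_n$ and $5Lb$. Hence, for $\ve<1/(6L)$ and all large $n$,
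\begin{align}\label{eq:collapse2}
\PU_{\ve,n}\le\Sec_{6L\ve,n'}+\log(5L).
\end{align}
Since $n'/n\to\lambda^2$, Theorem~\ref{thm:secret} gives $\lim_{\ve\to0^+}\limsup_n\PU_{\ve,n}/n\le\lambda^2a$. Let $\lambda\to1$.
\end{proof}

\section{IID tester against a public IID jammer}\label{sec:iid}

Lemma~\ref{lem:coin} uses the convexity of $\cJ_n$, which fails for an IID jammer. The other two lemmas still apply and give single-letter exponents.

\begin{theorem}[Public IID jammer]\label{thm:iid}
Let both players be IID. For every $\ve\in(0,1)$,
\begin{align}
\lim_{n\to\infty}\frac1n\PA_{\ve,n}&=\sup_{\rho\in\density(AR)}\ \inf_{\sigma,\omega\in\density(E)}D(\rho;\sigma,\omega),\\
\lim_{n\to\infty}\frac1n\PU_{\ve,n}&=\sup_{\rho\in\density(AR)}\ \inf_{\tau\in\density(E)}D(\rho;\tau,\tau).
\end{align}
\end{theorem}

\begin{proof}
Let $\cZ$ be $\density(E)\times\density(E)$ in the aware case and its diagonal in the unaware case. This set is compact and convex. Write $V_{\ve,n}$ for the value of the game, and put $g:=\sup_\rho\inf_{z\in\cZ}D(\rho;z)$.

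\prooftag{Achievability bound.}
Let $0<r<g$, and choose $\rho$ with $D(\rho;z)>r$ on $\cZ$. For $z=(\sigma,\omega)$, apply Lemma~\ref{lem:witness} to the single pair $\cN_\rho(\sigma)^{\ox m}$, $\cM_\rho(\omega)^{\ox m}$, with $m$ so large that we may take $v\ge mr$. The strict inequalities in Eq.~\eqref{eq:witness} persist on a neighborhood of $z$, and finitely many such neighborhoods cover $\cZ$. The tester selects one that contains the announced pair, sends $\rho^{\ox n}$, and uses the associated test $T_k$ with $k=\lfloor n/m\rfloor$. As in Eq.~\eqref{eq:blocktest}, the errors are at most $\theta^k$ and $e^{-kmr}$. Only finitely many pairs $(m,\theta)$ occur, so $\liminf_nV_{\ve,n}/n\ge r$.

\prooftag{Converse bound.}
Let $g<r<\infty$. For a finitely supported distribution $p$ on one-use inputs, put
\begin{align}
f(z,p):=\sum_xp_xD(\rho_x;z)=D\Bigl(\sum_xp_x\rho_x\ox\proj x\,;z\Bigr).
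\end{align}
This is convex and lower semicontinuous in $z$ and affine in $p$, and $\sup_p\inf_zf=g$. By the minimax theorem, some $(\sigma,\omega)\in\cZ$ satisfies $D(\rho;\sigma,\omega)\le r$ for every $\rho$. Let the jammer announce the tensor powers of this pair, and fix $\ve'\in(\ve,1)$. Applying Lemma~\ref{lem:simulation} to each reply of the tester, viewed as a point mass, gives for large $n$
\begin{align}
V_{\ve,n}\le\max_{1\le i\le L}\hD{\ve'}\bigl(\cN_{\psi_i}(\sigma)^{\ox n'}\big\|\cM_{\psi_i}(\omega)^{\ox n'}\bigr).
\end{align}
Eq.~\eqref{eq:ON} for these $L$ pairs yields $\limsup_nV_{\ve,n}/n\le\lambda^2r$. Let $\lambda\to1$ and $r\to g$.
\end{proof}

All exponents in Result~\ref{res:main} have now been computed.

\section{Strong-converse upgrades}\label{sec:strong}

\subsection{General principle}

In~\cite{FCCGH26}, the upgrade is proved for classical sequences by information-spectrum methods and then transferred through the Nussbaum--Szko\l a distributions. Gao~\cite[Proposition~3.1]{Gao26} obtains such an upgrade for block-product states by reading Frenkel's integral formula~\cite{Fre23} as an area. The next lemma is a two-step form of that area argument. Its proof needs neither the classical reduction nor the integral formula.

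\begin{lemma}[Two tests]\label{lem:two}
Let $X$ be a state, let $Y\ge0$ with $\tr Y\le1$, and let $0<\eta<\ve<1$. Then
\begin{align}\label{eq:two}
(\ve-\eta)\hD\eta(X\|Y)+(1-\ve)\hD\ve(X\|Y)\le D(X\|Y)+\log6.
\end{align}
\end{lemma}

\begin{proof}
Assume $D(X\|Y)<\infty$. Then $x:=\hD\eta(X\|Y)$ and $y:=\hD\ve(X\|Y)$ satisfy $0\le x\le y<\infty$. Let $T_1$ and $T_2$ be the respective optimal tests, and put $V:=e^xT_1+e^yT_2$, so that $\tr YV=2$. Measuring in an eigenbasis of $V$, data processing and Jensen's inequality give
\begin{align}\label{eq:jensen}
\tr X\log(I+V)\le D(X\|Y)+\log\tr Y(I+V)\le D(X\|Y)+\log3.
\end{align}
Write $\log(1+t)=f_1(t)+f_2(t)$, where
\begin{align}
f_1(t):=\log\Bigl(e^x-\frac{e^x(e^x-1)}{e^x+t}\Bigr),\qquad f_2(t):=\log(1+e^{-x}t).
\end{align}
Both functions are operator monotone and concave on $[0,\infty)$, and both vanish at $0$. Hence $f_1(V)\ge f_1(e^xT_1)\ge f_1(e^x)T_1$, and likewise $f_2(V)\ge f_2(e^y)T_2$. The coefficients are nonnegative, with $f_1(e^x)=\log\frac{1+e^x}2\ge x-\log2$ and $f_2(e^y)\ge y-x$. The left-hand side of Eq.~\eqref{eq:jensen} is therefore at least $(1-\eta)x-\log2+(1-\ve)(y-x)$.
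\end{proof}

For two sets, $D(\cP\|\cQ)$ and $\hD\ve(\cP\|\cQ)$ denote the infima over $\cP\times\cQ$.

\begin{theorem}[Upgrade]\label{thm:upgrade}
For each $k$, let $\cP_k$ be a nonempty set of states and $\cQ_k$ a nonempty set of positive semidefinite operators on a finite-dimensional space. Let $0<c_k\to\infty$, and suppose that $\limsup_kc_k^{-1}\log\sup_{Y\in\cQ_k}\tr Y<\infty$. Put $\Delta:=\limsup_kc_k^{-1}D(\cP_k\|\cQ_k)$. If $\liminf_kc_k^{-1}\hD\eta(\cP_k\|\cQ_k)\ge\Delta$ for every $\eta\in(0,1)$, then
\begin{align}
\lim_{k\to\infty}c_k^{-1}\hD\ve(\cP_k\|\cQ_k)=\Delta\qquad\text{for every }\ve\in(0,1).
\end{align}
\end{theorem}

\begin{proof}
Multiplying $\cQ_k$ by $e^{-Cc_k}$ shifts all rates by $C$, so we may assume that the traces are at most one for large $k$. We may also assume $\Delta<\infty$. The coefficients in Eq.~\eqref{eq:two} are positive, so that inequality passes to the infima over pairs. Thus
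\begin{align}\label{eq:upgrade}
(1-\ve)\limsup_{k\to\infty}c_k^{-1}\hD\ve(\cP_k\|\cQ_k)\le\Delta-(\ve-\eta)\Delta.
\end{align}
Let $\eta\to0^+$.
\end{proof}

\subsection{Upgrade for IID testers}

\begin{theorem}[IID tester against a secret jammer]\label{thm:strong}
Let the tester be IID and the jammer be entangled or IID. Then $\lim_n\Sec_{\ve,n}/n=a$ for every $\ve\in(0,1)$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:ach}, only the upper bound for $a<\infty$ remains. Let $\Sec_{\ve,n}(\psi)$, $a_n(\psi)$ and $a(\psi)\le a$ be the quantities of Theorem~\ref{thm:secret} for the fixed input $\psi^{\ox n}$. As noted before Eq.~\eqref{eq:conv}, $\Sec_{\ve,n}(\psi)$ is at most $\hD\ve$ of every output pair arising from $\conv\cJ_n$. Lemma~\ref{lem:two} therefore gives
\begin{align}
(\ve-\eta)\Sec_{\eta,n}(\psi)+(1-\ve)\Sec_{\ve,n}(\psi)\le a_n(\psi)+\log6.
\end{align}
Using Eq.~\eqref{eq:ach} at error $\eta$ and letting $\eta\to0^+$ as in Eq.~\eqref{eq:upgrade}, we get $\limsup_n\Sec_{\ve,n}(\psi)/n\le a(\psi)$ for every $\ve$ and $\psi$.

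Both kinds of jammer input are closed under taking marginals. For $\ve'\in(\ve,1)$ and large $n$, Lemma~\ref{lem:simulation} thus gives $\Sec_{\ve,n}\le\max_i\Sec_{\ve',n'}(\psi_i)$. Hence $\limsup_n\Sec_{\ve,n}/n\le\lambda^2a$, and we let $\lambda\to1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The twelve Stein exponents of~\cite{FCCGH26} follow from one witness construction and two elementary transformations of tester strategies. The regularized limits exist as a consequence of the testing bounds. The collapse for entangled jammers is already visible at finite blocklength in Eqs.~\eqref{eq:collapse1} and~\eqref{eq:collapse2}, whose constants do not depend on the channels. For an entangled tester, and for a public entangled jammer, our converses hold at vanishing type-I error, as do those of~\cite{FCCGH26}. We have not proved strong converses for those games.

\appendix

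\section{Strict separations for IID jammers}\label{app:gap}

We show that each inequality in Eq.~\eqref{eq:order} can be strict at the level of exponents when both players are IID. In both examples, $A$ is trivial and $E$ and $B$ are qubits. The channel $\cM$ has a positive definite Choi operator, so the max-relative entropy is finite, as required in~\cite{FCCGH26}.

\begin{example}[Awareness matters]
Let $\xi_0\ne\xi_1$ be full-rank states, and let $\cN(\tau)=(\tau+\xi_0)/2$ and $\cM(\tau)=(\tau+\xi_1)/2$ on states $\tau$. The public aware exponent is zero, and the public unaware exponent is positive.
\end{example}

\begin{proof}
We have $\cN(\xi_1)=\cM(\xi_0)$, whereas $\cN(\tau)\ne\cM(\tau)$ for every $\tau$. The infimum of $D(\cN(\tau)\|\cM(\tau))$ is attained and hence positive. Apply Theorem~\ref{thm:iid}.
\end{proof}

The second pair is taken from~\cite[Appendix~A]{FCCGH26}, as is the phase average in its proof. We replace the asymptotic eigenvalue computation there by one derivative.

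\begin{example}[Secrecy matters]
Let $\cN$ always output the state $X$ with Bloch vector $(\sqrt7/4,0,3/4)$. Let $\cM$ be the Pauli channel with weights $(\frac7{16},\frac14,\frac14,\frac1{16})$, which maps the Bloch vector $(x,y,z)$ to $(3x/8,3y/8,0)$. The secret exponent $a$ is strictly smaller than the public aware exponent.
\end{example}

\begin{proof}
The outputs of $\cM$ form an equatorial disk. Let $Y$ minimize $D(X\|\cdot)$ on this disk, so that the public aware exponent is $D(X\|Y)$. The Bloch length $u$ of $Y$ lies in $(0,3/8]$, because $D(X\|\cdot)$ has derivative $-\sqrt7/4$ along the first axis at the center.

Let $Z$ be the third Pauli matrix. Average the $n$-th tensor powers of all rotations of $Y$ about the third axis, and call the result $Y_n$. Then $Y_n\in\cM^{\ox n}(\conv\cJ_n)$. Moreover, $Y_n$ is the pinching of $Y^{\ox n}$ onto the $n+1$ eigenspaces of $\sum_jZ_j$, so the pinching inequality~\cite{Hay02} gives $Y^{\ox n}\le(n+1)Y_n$. For real $s$, put $G:=e^{sZ/2}$. The operator $G^{\ox n}$ commutes with $Y_n$. Conjugating by it and taking logarithms yields
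\begin{align}
\log\bigl[(GYG)^{\ox n}\bigr]\le\log(n+1)\,I+\log Y_n+s\sum_jZ_j.
\end{align}
Take the expectation in $X^{\ox n}$ and use $a_n\le D(X^{\ox n}\|Y_n)$. This gives
\begin{align}
a\le F(s):=D(X\|GYG)+s\tr XZ\qquad\text{for every }s\in\mathbb R.
\end{align}
Since $Y$ is equatorial, the derivative of $GYG$ at $s=0$ is $(ZY+YZ)/2=Z/2$, which is off-diagonal in the eigenbasis of $Y$. The divided difference of the logarithm at the eigenvalues $(1\pm u)/2$ is $2\operatorname{artanh}(u)/u$. Therefore
\begin{align}
F'(0)=\Bigl(1-\frac{\operatorname{artanh}u}u\Bigr)\tr XZ<0,
\end{align}
and $a\le F(s)<F(0)=D(X\|Y)$ for small $s>0$.
\end{proof}

\end{document}
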